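# NOISY SGD WITH GROUPWISE WEIGHT DECAY LENGTH-GENERALIZES ON EVERY STAR-FREE TASK IN WIDE, DEEP FORGETTING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees of length generalization have come either from training analyses of particular tasks in shallow models or from idealized learners. We prove a training guarantee for every *star-free* task, a class that includes latest-value retrieval and all properties definable in linear temporal logic. The model is a sufficiently deep and wide softmax Transformer with learned linear recency penalties and logistic feedforward blocks. All parameters are trained from Gaussian initialization by minibatch SGD with added Gaussian noise. The training set is fixed and finite, and contains all admissible inputs up to an explicit length. Given a target length $N$, we choose the step size and groupwise weight decays as powers of $N$. After polynomially many updates, with a task-dependent exponent, the model is correct on every admissible input of length at most $N$ with probability $1-O(N^{-1/2})$. The objective alone does not account for this. For latest-value retrieval with one layer and one head, every local minimizer of the same regularized objective has error probability at least $1/3$ on some input of length $O(\log N)$. The proof shows that any hard-attention model fitting the short inputs becomes exact once its large score gaps are made infinite, and that noise makes those gaps wide.

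## 1 INTRODUCTION

A Transformer that fits short sequences may fail on longer ones, even when the task is elementary. One example is latest-value retrieval, in which a query asks for the value most recently assigned to its key (Liu et al., 2023). Anonymous (2026) showed that the outcome on this task can depend on the optimizer. In a structured two-layer model, gradient descent (GD) stops two records beyond the training lags, whereas full-batch Adam with zero scalar stabilizers attains a growing range. That work leaves minibatch training and less constrained Transformers open. Its experiments with fully learned models find no consistent separation.

We ask a broader question. Can a gradient method, given only short examples, make a deep and fully learned Transformer length-generalize on a whole class of tasks?

The natural class for attention with a recency penalty is the class of star-free languages. When content scores dominate the penalty, a head can select the most recent token of highest priority. Networks built from this operation recognize exactly the star-free languages (Yang et al., 2024a). Expressivity does not settle the learning question, because short examples only require content to beat recency over short distances. They also force some content scores to be nearly equal. Training must keep those scores together while moving others much farther apart than the data demand.

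**Architecture.** We study causal softmax Transformers of arbitrary depth and head count. Each head has a learned data-independent forget gate, equivalently a learned ALiBi slope (Press et al., 2022; Lin et al., 2025). Queries, keys, values, feedforward blocks, gates, and the decoder are all learned from binary answer labels.

**Our contribution.**

- **A training guarantee for all star-free tasks.** At sufficient depth and width, noisy SGD reaches any length $N$ in $\mathrm{poly}(N)$ updates (Theorem 3). The architecture, training set, and batch size do not depend on $N$. The step size and weight decays do, and one annealed run covers all lengths (Corollary 5).
- **An exponential separation on one objective.** For latest-value retrieval with one layer and one head, noisy SGD reaches length $N$. Every local minimizer of its objective fails at length $O(\log N)$ (Theorem 4).
- **The structure of all short-data interpolators.** In the hard-attention limit, at any depth, a model that fits all inputs up to an explicit length can err later in only one way: distance overrides a large content gap (Proposition 7).

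The constants and exponents are very large. The results show what gradient training can achieve in principle, and do not give a practical schedule.

### 1.1 Related work

**Forgetting and learned retrieval.** Our starting point is the observation of Anonymous (2026) that retrieval range is set by the ratio of matching to recency, and that the optimizer can determine this ratio. Their guarantees allow arbitrarily long older prefixes, whereas ours bound the total length. Other training analyses establish length generalization in one-layer models for sparse token selection (Wang et al., 2024) and for state tracking with chain of thought (Y. Huang et al., 2025). Yang et al. (2024b) simulate hard attention by softmax attention with constructed weights. We know of no earlier gradient-training guarantee that covers all star-free tasks.

**Length generalization.** X. Huang et al. (2025) prove length generalization for C-RASP tasks under an idealized regularized learner. Their class excludes the flip-flop language, a basic form of latest-value retrieval. Chen et al. (2025) study how long the training inputs must be, and Yang et al. (2026) show that no computable bound exists for general C-RASP. Henry et al. (2026) obtain bounds for empirical risk minimization and guess-and-check on fixed-precision Transformers, using partially ordered automata. We also compare two automata on short words. Our hard models have no common bound on their automaton size, however, and some fit the data yet fail just beyond it.

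**Volume and noise.** The idea that generalizing solutions occupy most of the interpolating volume appears in Chiang et al. (2023) and Buzaglo et al. (2024). Zhu & Chiang (2026) relate the volume of exact solutions to length generalization. Our optimizer is stochastic gradient Langevin dynamics (Welling & Teh, 2011). Its convergence proof combines standard tools: a two-scale decomposition (Lelièvre, 2009), a weak Poincaré inequality (Röckner & Wang, 2001), and a Girsanov comparison (Dalalyan, 2017).

## 2 STAR-FREE TASKS WITH LEARNED RECENCY

### 2.1 Task, training population, and test error

Fix a finite alphabet $\Sigma$. A *task* consists of a regular set $\mathcal D\subseteq\Sigma^+$ of admissible inputs and an answer $y:\mathcal D\to\{-1,+1\}$. It is *star-free* if $y^{-1}(+1)$ is the intersection of $\mathcal D$ with a star-free language. These are the languages built from finite languages by concatenation and Boolean operations. Let $n_y$ be the number of states of a deterministic automaton that outputs $y(X)$ on $\mathcal D$ and a separate symbol elsewhere.

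In *latest-value retrieval* with $n\ge2$ keys, the tokens are records $(a,v)$ and queries $?a$, where $a\in[n]$ and $v=\pm1$. An admissible input is a list of records followed by a query whose key occurs in the list. The answer is that key's last value.

The training population is any distribution with finite support in $\mathcal D$. Write $R$ for its largest input length. For a fixed $\beta>0$, the training loss and worst-case test error are

$$F(\theta)=\beta\,\mathbb E[-\log P_\theta(y(X)\mid X)],\qquad \mathcal E_\theta(N)=\max_{X\in\mathcal D,\ |X|\le N}\big(1-P_\theta(y(X)\mid X)\big).$$

### 2.2 A learned deep model

The model has $L$ layers, $H$ heads per layer, and width $d$. An input $X_1\cdots X_T$ is preceded by a start token $X_0=\#$. The initial state $z_i^0\in\mathbb R^d$ is the one-hot vector of $X_i$. Position $i\ge1$ attends to $\mathcal A_i=\{0,\dots,i-1\}$, and $\mathcal A_0=\{0\}$.

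Head $j$ of layer $l$ has matrices $Q,K\in\mathbb R^{d\times d}$ and a recency penalty $h=\mathrm{softplus}(x)$. We suppress head and layer indices where possible. The head computes

$$s_{ik}=\langle Qz_i^{l-1},Kz_k^{l-1}\rangle-h(i-k),\qquad o_i^{l,j}=\frac{\sum_{k\in\mathcal A_i}e^{s_{ik}}z_k^{l-1}}{\sum_{k\in\mathcal A_i}e^{s_{ik}}}.$$

Let $\sigma$ be the logistic function, and let $\mathrm{nrm}(v)=v/\sqrt{1+\|v\|^2}$. For $l<L$, the next state is $z_i^l=\mathrm{Blk}_l(z_i^{l-1},o_i^{l,1},\dots,o_i^{l,H})$, where

$$\mathrm{Blk}_l(z,o_1,\dots,o_H)=\mathrm{nrm}\big(v+U\sigma(Wv+b)\big),\qquad v=\mathrm{nrm}\Big(z+\sum_jV_jo_j\Big).$$

Each layer has its own $V_j,W,U\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. We write $\varphi$ for all these block weights. A linear decoder $w=(w_0,\dots,w_H)$ reads the last layer:

$$f_\theta(X)=\langle w_0,z_T^{L-1}\rangle+\sum_{j=1}^H\langle w_j,o_T^{L,j}\rangle,\qquad P_\theta(y\mid X)=\sigma(yf_\theta(X)).$$

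**Selection programs.** To specify the required depth, define sets of *types* by $\Gamma_0=\Sigma\cup\{\#\}$ and $\Gamma_l=\Gamma_{l-1}^{H+1}$. Put

$$S=|\Gamma_{L-1}|,\qquad J=H\sum_{l=0}^{L-1}|\Gamma_l|^2.$$

Suppose head $j$ of layer $l$ selects one position $k_j\in\mathcal A_i$ for each $i$. The types of position $i$ are then

$$\gamma_i^0=X_i,\qquad \gamma_i^l=(\gamma_i^{l-1},\gamma_{k_1}^{l-1},\dots,\gamma_{k_H}^{l-1}).\tag{1}$$

Given $u_0,\dots,u_H:\Gamma_{L-1}\to\mathbb R$, write $u(\gamma_0,\dots,\gamma_H)=\sum_ju_j(\gamma_j)$. The output is $\operatorname{sign}u(\gamma_T^L)$.

**Definition 1.** An *$(L,H)$-program* assigns a rank table $\nu:\Gamma_{l-1}^2\to\{0,\dots,S-1\}$ to each head of each layer $l$. The head selects the rightmost $k\in\mathcal A_i$ maximizing $\nu(\gamma_i^{l-1},\gamma_k^{l-1})$. The function $u$ must be nonzero on $\Gamma_L$.

**Lemma 2** (after Yang et al., 2024a)**.** *Every star-free task is computed by an $(L,H)$-program for all sufficiently large $L$ and all $H\ge1$. Latest-value retrieval has a $(1,1)$-program.*

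## 3 NOISE-DEPENDENT GENERALIZATION LENGTHS

### 3.1 Initialization, schedule, and data assumptions

Initialize $\theta_0\sim\mathcal N(0,I)$. Let $\widehat F_t$ be the loss on a fresh minibatch of independent training examples, and let the $\xi_t\sim\mathcal N(0,I)$ be independent. *Noisy SGD* uses the update

$$\theta_{t+1}=\theta_t-\eta\big(\nabla\widehat F_t(\theta_t)+\Lambda\theta_t\big)+\sqrt{2\eta}\,\xi_t.\tag{2}$$

The diagonal matrix $\Lambda$ contains the weight decays. For a target length $N\ge2$ and positive integers $p,q$, set

$$B=N^p,\qquad \eta=B^{-2q},\qquad \Lambda=\begin{cases}1&\text{on the block weights }\varphi,\\ B^{-2}&\text{on }Q,K,w,\\ N^4B^{-4}&\text{on the gate parameters }x.\end{cases}\tag{3}$$

Without noise, (2) is SGD on the regularized objective

$$\mathcal U(\theta)=F(\theta)+\tfrac12\theta^\top\Lambda\theta.$$

Our only assumption on the data is that the training support contains every admissible input of length at most $R_0$, where

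$$m_0=1,\qquad m_{i+1}=3n_y(2Sm_i+2)^{LS^2},\qquad R_0=m_J.\tag{4}$$

This length is independent of $N$ and $d$.

### 3.2 Main results

**Theorem 3** (Length generalization on star-free tasks)**.** *Fix a star-free task computed by an $(L,H)$-program. There is a width $d_0>2S$, depending only on $|\Sigma|,L,H$, with the following property. Fix $d\ge d_0$, a training population as in Section 3.1, any $\beta>0$, any batch size, and $p\ge4J+4$. For every sufficiently large $q$ there is a constant $C$ such that, for all $N\ge2$, noisy SGD with (3) satisfies*

$$\mathbb P\big(\mathcal E_{\theta_t}(N)\le e^{-N}\big)\ge1-CN^{-1/2}\qquad\text{at }t=N^{3pq}.$$

The algorithm is not given the program. The guarantee holds simultaneously for all admissible inputs up to length $N$.

The weight decays in (3) permit content scores much larger than the recency penalty. The next result shows that minimizing the objective need not produce such scores.

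**Theorem 4** (Minimizers of the same objective)**.** *Consider latest-value retrieval with $L=H=1$ and $d>2S$. Fix any training population, $\beta$, and $p$. There is a constant $C$ such that, for all $N\ge2$, every $\theta$ with $\nabla\mathcal U(\theta)=0$ and $\nabla^2\mathcal U(\theta)\succeq0$ satisfies*

$$\mathcal E_\theta(\lceil C\log N\rceil)\ge\tfrac13.$$

This includes all local and global minimizers. By Lemma 2, both theorems apply to the same task, architecture, data, and objective.

The target length need not be known in advance.

**Corollary 5** (One annealed run)**.** *In the setting of Theorem 3, fix a sufficiently large $q$. Run consecutive phases $k=k_0,k_0+1,\dots$ without reinitialization. Phase $k$ uses (3) with $N=2^k$ for $N^{3pq}$ updates, and ends at total update count $t_k$. With probability at least $1-C2^{-k_0/2}$, simultaneously for all $k\ge k_0$,*

$$\mathcal E_{\theta_{t_k}}(2^k)\le e^{-2^k},\qquad 2^k\ge(t_k/2)^{1/(3pq)}.$$

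**Remark 6.** The running time is polynomial in the test length for a fixed task. Its exponent depends on the architecture, so we make no claim of efficiency in the size of the task.

## 4 WHY NOISE SELECTS LONG RANGES: PROOF SKETCHES

**From softmax attention to hard selection.** The diffusion associated with (2) has stationary law $\pi\propto e^{-F}\mu$, where $\mu=\mathcal N(0,\Lambda^{-1})$. Under $\mu$, scores are so large that each head concentrates on one type. The network then follows a *hard model*, in which a head selects the position maximizing a table entry minus $\tau$ times its distance. The entries have order one, and $\tau$ is typically at most of order $N^{-2}$.

**Short inputs determine a correct completion.** Sort each table row and measure its consecutive gaps in units of $\tau$. There are fewer than $J$ gaps, so some interval $[m_i,m_{i+1})$ contains none. Make all gaps above that interval infinite. The completed model is an automaton whose size depends only on $m_i$, and it agrees with the original model through length $m_{i+1}$. If the original model fits the data, this agreement forces the completion to be correct at every length.

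**Wide gaps have more volume.** Fitting the data can have vanishing probability under $\mu$, so typical behavior under $\mu$ does not settle the question. We instead compare fitting models with each other. A model that fails by length $N$ has a large gap narrower than $N\tau$. Widening all large gaps together preserves the fit. At sufficient width, this operation is a small translation of the query matrices. It produces about $\sqrt N$ disjoint fitting copies of the failing set, each of comparable mass.

**The decoder permits polynomial mixing.** The loss is convex in the decoder, and it is bounded whenever the decoder is small. Integrating out the decoder therefore leaves a density within a polynomial factor of a Gaussian. This controls convergence without any assumption on the rest of the loss landscape.

## 5 DISCUSSION

In sufficiently deep and wide Transformers with learned recency, a fixed set of short examples is enough for noisy gradient training to reach any prescribed length on any star-free task. On one-layer retrieval, sampling around the objective reaches exponentially farther than minimizing it.

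The result relies on injected noise, a specific hierarchy of weight decays, exact arithmetic, and exhaustive coverage of the short inputs. The convergence proof uses noise for global exploration and does not describe how features form. Uniform weight decay, small random training sets, data-dependent gates, and a version of Theorem 4 for deep models remain open.

## ORGANIZATION OF THE APPENDICES

Appendix A treats programs and hard models. Appendix B connects them to the softmax network, and Appendix C proves generalization under the stationary law. Appendix D transfers this result to noisy SGD. Appendix E treats minimizers.

Constants $c,C>0$ may depend on the fixed task, architecture, population, and $\beta$, but never on $N$. For Theorem 3 we may assume that $N$ is large, since smaller values are covered by enlarging $C$. In particular, $N\ge R$.

## A SELECTION PROGRAMS AND HARD MODELS

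### A.1 Proof of Lemma 2

Every star-free subset of $\Sigma^+$ is defined by a formula, evaluated at the last position, that is built from letter tests, Boolean operations, and the strict operator "since" (Kamp, 1968; McNaughton & Papert, 1971; Gabbay et al., 1980). Here "$\phi$ since $\chi$" holds at $i$ if $\chi$ holds at some $1\le k<i$ and $\phi$ holds strictly between $k$ and $i$.

Suppose the types at some layer determine $\phi$ and $\chi$. In the next layer, let one head give rank one to the start position and to positions satisfying $\chi\vee\neg\phi$, and rank zero to the others. Then "$\phi$ since $\chi$" holds exactly when the selected position is not the start and satisfies $\chi$. The new type therefore determines this formula, and it retains the old type.

Use one layer for each occurrence of "since" and at least one further layer. Let $u_0=\pm1$ be the truth value of the full formula, and set the other $u_j$ to zero.

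For latest-value retrieval, set $\nu(?a,(a,v))=1$ and all other ranks to zero. Take $u_0=0$, $u_1((a,v))=v$, and $u_1=1$ on the remaining tokens. □

### A.2 Completing a model that fits short inputs

A *hard model* assigns a table $M:\Gamma_{l-1}^2\to\mathbb R$ and a slope $\tau>0$ to each head, together with output functions $u_j$. The head selects the rightmost $k\in\mathcal A_i$ maximizing

$$M(\gamma_i^{l-1},\gamma_k^{l-1})+\tau k.$$

Types and outputs follow (1). The tables have $J$ entries in total.

Sort each row of each table. An *$m$-cut* is a gap between consecutive entries of width at least $m\tau$. The *$m$-rank* $\nu(\gamma,\gamma')$ is the number of $m$-cuts below $M(\gamma,\gamma')$ in its row. Entries in one row with the same rank differ by less than $Sm\tau$.

The *$m$-completion* selects $k$ by maximizing $(\nu,\ M+\tau k,\ k)$ lexicographically.

**Proposition 7** (A short fit has a correct completion)**.** *Suppose a hard model is correct on all admissible inputs of length at most $R_0$. Then, for some $m\le R_0$, its $m$-completion is correct on all of $\mathcal D$. For this $m$ and every $N$:*

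*(a) If the model errs on an admissible input of length at most $N$, then some $m$-cut has width less than $N\tau$.*

*(b) If $t\ge N\tau$ for every head, then the model with tables $M+t\nu$ is correct on all admissible inputs of length at most $N$.*

*Proof.* **1. The completion is a small automaton.** After reading position $i$, let $\mathrm{last}(\gamma)$ be the last position having type $\gamma$. For each $l<L$ and each pair $\gamma,\gamma'\in\Gamma_l$, store $\mathrm{last}(\gamma)-\mathrm{last}(\gamma')$ clipped to $[-Sm,Sm]$. Store a blank if either type has not occurred. Also store the current output in $\{-1,0,+1\}$. This requires at most $3(2Sm+2)^{LS^2}$ states.

These data and the next token determine the types of position $i+1$, one layer at a time. Only the last occurrence of a type can be selected, and types of different ranks are compared by rank. For equal ranks, the later type wins if the positions differ by at least $Sm$. Otherwise their exact difference is stored.

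The data can also be updated. They identify the type at position $i$, and hence the clipped value of $i-\mathrm{last}(\gamma')$ for every $\gamma'$. Adding one and clipping gives the differences between the new type and the others. All remaining differences are unchanged.

**2. Agreement on bounded lengths.** Suppose every $m$-cut has width at least $\ell\tau$. On an input of length at most $\ell$, two positions of $\mathcal A_i$ are less than $\ell$ apart. A position of higher rank therefore has a strictly higher score. By induction on layers, the model and its completion agree on such inputs.

**3. Choice of $m$.** There are fewer than $J$ consecutive gaps. Thus, for some $i<J$, no ratio of gap to slope lies in $[m_i,m_{i+1})$. Take $m=m_i$. Every $m$-cut then has width at least $m_{i+1}\tau$. By step 2, the completion is correct through length $m_{i+1}\le R_0$.

By step 1 and (4), the product of the completion with the task automaton has at most $m_{i+1}$ states. If any disagreement on $\mathcal D$ were reachable, one would be reachable by a word shorter than $m_{i+1}$. The completion is therefore correct on $\mathcal D$.

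Part (a) is step 2 with $\ell=N$. For (b), adding $t\nu$ preserves comparisons within a rank and separates different ranks by at least $N\tau$. The modified model thus agrees with the completion through length $N$. □

## B TECHNICAL TOOLS: TYPE VECTORS AND THE HARD LIMIT

Write $\bar\theta=\Lambda^{1/2}\theta$, which is standard Gaussian under $\mu$. The block weights are unchanged, and

$$Q=B\bar Q,\qquad K=B\bar K,\qquad w=B\bar w,\qquad x=B^2N^{-2}\bar x.$$

For $\gamma\in\Gamma_0$, let $z_\gamma$ be its one-hot vector. For $1\le l<L$, define $z_{(\gamma_0,\dots,\gamma_H)}=\mathrm{Blk}_l(z_{\gamma_0},\dots,z_{\gamma_H})$. Let $Z_l$ have columns $z_\gamma$, $\gamma\in\Gamma_l$. These matrices depend only on $\varphi$.

Associate with $\theta$ the hard model $\mathcal H(\theta)$ given by

$$M=Z_{l-1}^\top\bar Q^\top\bar KZ_{l-1},\qquad \tau=h/B^2,\qquad u_j(\gamma)=\langle\bar w_j,z_\gamma\rangle.\tag{5}$$

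### B.1 Width keeps the types linearly independent

We need to change table entries independently by small changes of $\bar Q$. The following bound makes this possible outside an event much rarer than fitting the data.

**Lemma 8** (Conditioning)**.** *There is $d_0>2S$, depending only on $|\Sigma|,L,H$, such that the following holds for $d\ge d_0$ and $\kappa\ge1$. Outside an event of $\mu$-probability $C\kappa^{-8(2J+1)}$, we have $\|\bar\theta\|\le\kappa$ and, for every head,*

$$\sigma_{\min}(Z_{l-1})\ge1/\kappa,\qquad \sigma_{\min}(\bar KZ_{l-1})\ge1/\kappa.\tag{6}$$

*Proof.* Let $s\to0$, and call an event *rare* if its probability is $O(s^{\lfloor d/S\rfloor})$. Implied constants may depend on $d$, but the exponents $a,a',a''$ below do not. The event $\|\bar\theta\|>1/s$ is rare.

We use one fact repeatedly. Suppose a matrix with at most $S$ columns has $d$ independent rows $\xi$, each satisfying $\mathbb P(|\langle c,\xi\rangle|<\delta)=O(s)$ uniformly over unit vectors $c$. Then

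$$\sigma_{\min}\ge\delta/\sqrt S\quad\text{outside a rare event.}\tag{7}$$

To see this, take $\lfloor d/S\rfloor$ disjoint square blocks of rows. In each block, with probability $1-O(s)$, every row has distance at least $\delta$ from the span of the others. The inverse of that block then has Frobenius norm at most $\sqrt S/\delta$. One such block suffices, and the blocks are independent.

We now induct on $l$, starting from $\sigma_{\min}(Z_0)=1$. Condition on earlier weights for which $\sigma_{\min}(Z_{l-1})\ge s^a$.

**1. Separation.** Consider the vectors $z_{\gamma_0}+\sum_jV_jz_{\gamma_j}$ for $\gamma\in\Gamma_l$. If two types differ only in coordinate zero, their vectors are at least $s^a$ apart. Otherwise the difference has independent Gaussian coordinates with standard deviation at least $s^a$. Its norm is then below $s^{a+1}$ with probability at most $s^d$.

Outside a rare event, all these vectors have norm at most $s^{-2}$. The Jacobian of $\mathrm{nrm}$ is symmetric, and on that ball its eigenvalues are at least $(1+s^{-4})^{-3/2}\ge s^7$. The normalized vectors $v_\gamma$ are therefore $s^{a'}$-separated, with $a'=a+8$.

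**2. The nonlinearity.** Condition on such $v_\gamma$, and let $\Phi$ have columns $\sigma(Wv_\gamma+b)$. Its rows are independent. A row has entries $\sigma(g_\gamma+b_0)$, where each $g_\gamma$ is centered Gaussian with variance at most one and $b_0$ is an independent standard Gaussian.

Put $r_\gamma=e^{-g_\gamma}$ and $t=e^{b_0}$. With probability $1-O(s)$, these numbers lie in $[s,1/s]$ and the $g_\gamma$ are $s^{a'+1}$-separated. The $r_\gamma$ are then $s^{a'+2}$-separated. For a unit vector $c$,

$$\sum_\gamma c_\gamma\sigma(g_\gamma+b_0)=\frac{tP(t)}{\prod_\gamma(t+r_\gamma)},\qquad P(t)=\sum_\gamma c_\gamma\prod_{\gamma'\ne\gamma}(t+r_{\gamma'}).$$

Choose $\gamma$ with $|c_\gamma|\ge S^{-1/2}$. Then $|P(-r_\gamma)|\ge S^{-1/2}s^{(a'+2)S}$. The variable $t$ has bounded density and is independent of $P$. With probability $1-O(s)$, it is therefore at least $s$ away from every complex root of $P$. Factoring $P$ gives

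$$|P(t)|\ge(1+2s^{-2})^{-S}|P(-r_\gamma)|.$$

Also $t/\prod_\gamma(t+r_\gamma)\ge s(s/2)^S$. By (7), $\sigma_{\min}(\Phi)\ge s^{a''}$ outside a rare event, where $a''$ depends only on $a'$ and $S$.

**3. The output.** Given $\Phi$, the matrix $[v_\gamma]_\gamma+U\Phi$ has independent Gaussian rows. Their standard deviation in every unit direction is at least $s^{a''}$, so (7) applies with $\delta=s^{a''+1}$. Outside a rare event its columns have norm at most $s^{-2}$. Normalization then multiplies each column by at least $s^3$, giving $\sigma_{\min}(Z_l)\ge s^{a''+5}$. This closes the induction.

The same Gaussian application of (7) controls $\bar KZ_{l-1}$. Hence all the singular values in (6) are at least $s^{a_*}$ outside a rare event, for some $a_*\ge1$ independent of $d$. Set $s=\kappa^{-1/a_*}$ and choose $d_0$ with $\lfloor d_0/S\rfloor\ge8(2J+1)a_*$. □

### B.2 Softmax attention follows the hard model

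From now on, $\kappa=N^{1/8}$. Let $\mathcal W$ be the event that $\|\bar\theta\|\le\kappa$ and (6) holds. Let $\mathcal S\subseteq\mathcal W$ be the event that, in addition,

$$|M(\gamma,\gamma')-M(\gamma,\gamma'')-r\tau|\ge B^{-1},\qquad \min_{\Gamma_L}|u|\ge B^{-1/2}.\tag{8}$$

The first condition ranges over all heads, all $\gamma$, all $\gamma'\ne\gamma''$, and all integers $|r|\le N$.

**Lemma 9** (Uniform hard limit)**.** *We have $\mu(\mathcal S^c)\le CN^{-2J-1}$. On $\mathcal S$, for every input of length at most $N$, the sign of $f_\theta(X)$ is the output of $\mathcal H(\theta)$, and $|f_\theta(X)|\ge\sqrt B-1$.*

*Proof.* Lemma 8 gives $\mu(\mathcal W^c)\le CN^{-2J-1}$. Condition on $(\varphi,\bar K,\bar x)$ satisfying (6). Each table difference in (8) is Gaussian with standard deviation at least $\kappa^{-2}$. Each value of $u$ is Gaussian with standard deviation at least $\kappa^{-1}$. Since $p\ge4J+4$,

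$$\mu(\mathcal W\setminus\mathcal S)\le C\big(N\kappa^2B^{-1}+\kappa B^{-1/2}\big)\le CN^{-2J-1}.$$

Now fix $\theta\in\mathcal S$ and an input. Put $e_l=\max_i\|z_i^l-z_{\gamma_i^l}\|$, so that $e_0=0$. Suppose $e_{l-1}\le B^Ce^{-B/2}$. All states have norm at most one. Each score $s_{ik}$ therefore differs from $B^2[M(\gamma_i^{l-1},\gamma_k^{l-1})-\tau(i-k)]$ by at most $2B^2\kappa^2e_{l-1}\le B/4$.

By (8), the position selected by the hard model beats every position of a different type by at least $B/2$. The head output is thus within $e_{l-1}+2Ne^{-B/2}$ of the selected type vector. Each block is $C\kappa^3$-Lipschitz, which continues the induction with a larger $C$.

At the last layer we obtain $|f_\theta(X)-Bu(\gamma_T^L)|\le1$. The second condition in (8) finishes the proof. □

## C LENGTH GENERALIZATION UNDER THE STATIONARY LAW

Let $\mathrm{Fit}$ be the event that $\mathcal H(\theta)$ is correct on the training support. Let $\mathrm{Bad}\subseteq\mathrm{Fit}\cap\mathcal W$ be the event that it nevertheless errs on an admissible input of length at most $N$.

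**Lemma 10** (Mass of fitting models)**.** $\mu(\mathrm{Fit})\ge cN^{-2J}$.

*Proof.* Apply Lemma 8 with a large constant in place of $\kappa$. With probability bounded below, all the matrices in (6) have singular values between fixed positive constants. Independently, with constant probability, every $\bar x$ lies in $[1,2]$. In that case $N^{-2}\le\tau\le3N^{-2}$.

Condition on these parameters. By (5), the $J$ table entries and the values $u_j(\gamma)$ form a centered Gaussian vector whose covariance eigenvalues lie between fixed positive constants. Its density is bounded below on any fixed compact set.

Take a program for the task. With conditional probability at least $cN^{-2J}$, every table entry differs from the program's rank by less than $N^{-2}/2$, and $u$ has the program's sign throughout $\Gamma_L$. Among positions of equal program rank, the later one then wins. A higher rank wins at all distances up to $N$, because $1-N^{-2}>3/N$. So $\mathcal H(\theta)$ agrees with the program on the training inputs. □

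The next bound is relative to $\mu(\mathrm{Fit})$. It does not require us to know which of the many possible solutions dominates that mass.

**Lemma 11** (Widening the cuts)**.** $\mu(\mathrm{Bad})\le CN^{-1/2}\mu(\mathrm{Fit})$.

*Proof.* On $\mathcal W$, every slope satisfies $\tau\le B^{-2}+\kappa N^{-2}\le2\kappa N^{-2}$. Put $t_0=2\kappa/N$, so that $t_0\ge N\tau$.

To each point of $\mathrm{Bad}$, Proposition 7 assigns rank tables $\nu$ and a cut of width in $(0,t_0)$. Record $\nu$, the head and row $\gamma$ of this cut, and the rank $r$ just below it. The number of possible records is independent of $N$. It suffices to bound the set $\mathrm{Bad}'$ of points with one fixed record. For that head, define

$$g(M)=\min_{\gamma':\,\nu(\gamma,\gamma')=r+1}M(\gamma,\gamma')-\max_{\gamma':\,\nu(\gamma,\gamma')=r}M(\gamma,\gamma').$$

Then $0<g<t_0$ on $\mathrm{Bad}'$, and $g(M+t\nu)=g(M)+t$ for every table $M$.

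Condition on all parameters other than the query matrices, assuming (6). Using pseudoinverses, define for each head

$$\Delta^\top=(Z_{l-1}^+)^\top\,\nu\,(\bar KZ_{l-1})^+.$$

Translating $\bar Q$ by $t\Delta$ replaces $M$ by $M+t\nu$ and changes nothing else in (5). Over all heads, $\|\Delta\|\le\kappa^2S\sqrt J$.

Consider the translates of the conditional section of $\mathrm{Bad}'$ by $kt_0\Delta$, for

$$1\le k\le k_*=\big\lfloor\sqrt N/(2S\sqrt J)\big\rfloor.$$

They have three properties.

- They lie in $\mathrm{Fit}$, by Proposition 7(b).
- They are disjoint, since $g\in(kt_0,(k+1)t_0)$ on the $k$th translate.
- Each translation has norm at most $1/\kappa$. Since $\|\bar\theta\|\le\kappa$ on $\mathrm{Bad}'$, it multiplies the Gaussian density by at least $e^{-3/2}$.

Integrating over the conditioned parameters gives $k_*e^{-3/2}\mu(\mathrm{Bad}')\le\mu(\mathrm{Fit})$. □

**Proposition 12** (Stationary guarantee)**.** *The law $\pi\propto e^{-F}\mu$ satisfies $\pi\big(\mathcal E_\theta(N)>e^{-N}\big)\le CN^{-1/2}$.*

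*Proof.* By Lemma 9, $F\le1$ on $\mathcal S\cap\mathrm{Fit}$ and $F\ge c\sqrt B$ on $\mathcal S\setminus\mathrm{Fit}$. Lemmas 9 and 10 therefore give $\int e^{-F}d\mu\ge c\,\mu(\mathrm{Fit})$. On $(\mathcal S\cap\mathrm{Fit})\setminus\mathrm{Bad}$, we have $\mathcal E_\theta(N)\le e^{1-\sqrt B}\le e^{-N}$. Hence

$$\pi\big(\mathcal E_\theta(N)>e^{-N}\big)\le\frac{\mu(\mathcal S^c)+e^{-c\sqrt B}+\mu(\mathrm{Bad})}{c\,\mu(\mathrm{Fit})}\le CN^{-1/2}.\qquad\square$$

## D PROOF OF THEOREM 3 AND COROLLARY 5

**Lemma 13** (Polynomial sampling time)**.** *Fix $C_0$. For every sufficiently large $q$ there is $C_q$ with the following property. If the initial law has density at most $B^{C_0}$ with respect to $\pi$, then after $B^{3q}$ updates of (2) the law is within $C_q/B$ of $\pi$ in total variation.*

*Proof.* The exponents $C$ below do not depend on $q$. We use two properties of the model. First, each training example's loss is smooth, with first and second derivatives bounded by a polynomial in $\|\theta\|$. This holds because it is a composition of polynomials and maps with bounded first and second derivatives. Second, $F$ is convex in $w$, and the bound on state norms gives

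$$0\le F\le C(1+\|w\|).\tag{9}$$

Write $\theta=(\psi,w)$. Restricting the integral to $\|w\|\le1$ gives the lower bound in

$$B^{-C}\le\int e^{-F(\psi,w)}d\mu(w)\le1\qquad\text{for every }\psi.\tag{10}$$

Thus $\pi\le B^C\mu$, and every fixed polynomial moment of $\pi$ is at most $B^C$.

**1. A weak Poincaré inequality.** We use two standard facts (Bakry et al., 2014, Chapter 4). A $\lambda$-strongly log-concave law has Poincaré constant at most $1/\lambda$. Multiplying a density by a function with values in $[1/A,1]$ and renormalizing increases that constant by a factor of at most $A$. It follows that the law of $w$ given $\psi$ has constant at most $B^2$. By (10), the marginal law of $\psi$ has constant at most $B^C$.

For a smooth compactly supported $g$, put $\bar g(\psi)=\mathbb E_\pi[g\mid\psi]$ and $v(\psi)=\mathbb E_\pi[\|\nabla_\psi F\|^2\mid\psi]$. Then

$$\nabla\bar g=\mathbb E_\pi[\nabla_\psi g\mid\psi]-\mathrm{Cov}_\pi(g,\nabla_\psi F\mid\psi).$$

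The variance decomposition and Cauchy–Schwarz give

$$\mathrm{Var}_\pi g\le B^C\Big(\mathbb E_\pi\|\nabla g\|^2+\mathbb E_\pi\big[v\,\mathrm{Var}_\pi(g\mid\psi)\big]\Big).$$

Split the last expectation according to whether $v\le\omega$, and use $\mathbb E_\pi v^2\le B^C$. For every $\omega\ge1$,

$$\mathrm{Var}_\pi g\le B^C\big(\omega\,\mathbb E_\pi\|\nabla g\|^2+\|g\|_\infty^2/\omega\big).\tag{11}$$

By approximation, (11) holds for all bounded $g$ with finite Dirichlet energy.

**2. The diffusion.** Let $d\Theta_s=-\nabla\mathcal U(\Theta_s)\,ds+\sqrt2\,d\mathsf W_s$, where $\mathsf W$ is Brownian motion. Since $\mathcal U$ is smooth and $e^{-\mathcal U}$ is integrable, this diffusion is nonexplosive and reversible for $\pi$ (Bakry et al., 2014, Chapter 3). Its density $g_s$ with respect to $\pi$ satisfies

$$\|g_s\|_\infty\le B^{C_0},\qquad \frac d{ds}\mathrm{Var}_\pi g_s=-2\,\mathbb E_\pi\|\nabla g_s\|^2.$$

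Average (11) over $0\le s\le s_*=B^q$, with $\omega=\sqrt{s_*}$. Since the variance decreases, $\mathrm{Var}_\pi g_{s_*}\le B^{C-q/2}$. The law of $\Theta_{s_*}$ is therefore within $B^{C-q/4}$ of $\pi$.

**3. Discretization.** Compare the diffusion with the full-batch version of (2) over $s_*/\eta=B^{3q}$ steps. Girsanov's theorem, with localization, bounds the relative entropy of the diffusion's grid values with respect to that chain by

$$\frac14\int_0^{s_*}\mathbb E\big\|\nabla\mathcal U(\Theta_s)-\nabla\mathcal U(\Theta_{\eta\lfloor s/\eta\rfloor})\big\|^2ds\le B^Cs_*\eta=B^{C-q}.$$

Here we used the polynomial Hessian bound and the bound $B^C$ on fixed moments of $\Theta_s$. The latter also gives $\mathbb E\|\Theta_s-\Theta_{\eta\lfloor s/\eta\rfloor}\|^4\le B^C\eta^2$.

Since $\|\theta\|\le B^2\|\bar\theta\|$, the probability that some grid value of the diffusion has norm above $B^3$ is at most $B^{3q+C}e^{-B^2/4}$.

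**4. Minibatches.** Stop both discrete chains when they leave the ball of radius $B^3$. Inside it, $\delta=\nabla\widehat F-\nabla F$ has mean zero and norm at most $B^C$. One minibatch step is a mixture of shifts of the Gaussian full-batch step. With $\delta'$ an independent copy of $\delta$, its $\chi^2$-divergence from that step is

$$\mathbb E\exp\big(\eta\langle\delta,\delta'\rangle/2\big)-1\le\eta^2B^C.$$

The inequality uses $e^r\le1+r+r^2$ for $|r|\le1$, which applies when $q$ is large. By the chain rule, the relative entropy between the stopped paths is at most $B^{3q}\eta^2B^C=B^{C-q}$.

Pinsker's inequality and the exit bound now give total variation error at most $B^{C-q/4}+B^{3q+C}e^{-B^2/4}$. This is at most $C_q/B$ for sufficiently large $q$. □

*Proof of Theorem 3.* The entries of $\Lambda$ lie in $[B^{-4},1]$, and those on $w$ are at most $1/2$. The density of $\mathcal N(0,I)$ with respect to $\mu$ is therefore at most $B^Ce^{-\|w\|^2/4}$. By (9), $d\mu/d\pi\le e^{C(1+\|w\|)}$. The product is at most $B^{C_0}$ for a fixed $C_0$. Lemma 13 and Proposition 12 give the result. □

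*Proof of Corollary 5.* Write $\pi_k$ and $B_k$ for the stationary law and scale in phase $k$. Each weight decay is nonincreasing in $k$. Together with (10), this gives $d\pi_{k-1}/d\pi_k\le B_k^{C_0}$ for a fixed $C_0$.

By Lemma 13, phase $k$ started from $\pi_{k-1}$ can be coupled to end at an exact sample from $\pi_k$, except with probability $C_q/B_k$. The same holds for the first phase from its Gaussian initialization. Concatenate these couplings and apply Proposition 12 to each exact sample. The total failure probability is at most

$$\sum_{k\ge k_0}\big(C_q/B_k+C2^{-k/2}\big)=O(2^{-k_0/2}).$$

Finally, summing the phase lengths gives $t_k\le2\cdot2^{3pqk}$. □

## E PROOF OF THEOREM 4

Put $\lambda=B^{-2}$. In this appendix, $M=Q^\top K$ denotes the unscaled score matrix, and $G=\nabla_MF$. Only the $S\times S$ block of $G$ indexed by tokens can be nonzero. Write $w_j[\gamma]$ for the coordinate of $w_j$ belonging to token $\gamma$. Constants may also depend on $p$.

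**1. Consequences of stationarity.** The first-order conditions give

$$\lambda Q=-KG^\top,\qquad \lambda K=-QG,\qquad \lambda\|w\|^2=\beta\,\mathbb E[yf_\theta\,\sigma(-yf_\theta)]\le\beta.$$

Consequently,

$$\|w\|\le\sqrt\beta B,\qquad \lambda\|Q\|_F^2=\lambda\|K\|_F^2=-\langle G,M\rangle.\tag{12}$$

The matrices $Q$ and $K$ each have at most $S$ nonzero columns. Since $d>2S$, some unit vector $e$ is orthogonal to all of them. For unit vectors $v,v'$, the perturbation $(Q+tev^\top,\ K-tev'^\top)$ changes $\mathcal U$ by

$$t^2(\lambda-v^\top Gv')+O(t^4).$$

The second-order condition therefore implies $\|G\|_{\mathrm{op}}\le\lambda$.

**2. Content scores are logarithmically bounded relative to recency.** Consider one training example, and let $\alpha(\gamma)$ be its total attention on token $\gamma$. Its gradient with respect to $M$ is supported on the row of its query. That row sums to zero, and its entry at $\gamma$ has magnitude at most $2\beta\|w\|\alpha(\gamma)$.

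Fix a token row of $M$ and sort its token entries as $M_1\le\dots\le M_S$. Order the same row of $G$ accordingly. Put $g_i=M_{i+1}-M_i$ and $D_i=\sum_{k>i}G_k$. Summation by parts gives

$$\sum_iG_iM_i=\sum_{i<S}g_iD_i.$$

Step 1 gives $|D_i|\le S\lambda$. For a second bound, an example with no attended token above gap $i$ contributes zero to $D_i$. In any other example, the total attention below that gap is at most $Re^{Rh-g_i}$. Since the example's row sums to zero,

$$|D_i|\le CBe^{Rh-g_i}\le\lambda e^{g_*-g_i},\qquad g_*=Rh+C'\log B\ge1,$$

for a sufficiently large constant $C'$. Use the first bound when $g_i\le g_*$ and the second otherwise. Because $ge^{-g}$ decreases for $g\ge1$, both cases give $g_i|D_i|\le S\lambda g_*$. Summing over rows and applying (12),

$$\max_{\gamma,\gamma'}|M(\gamma,\gamma')|\le\|Q\|_F\|K\|_F\le S^3g_*\le C(h+\log B).\tag{13}$$

**3. Short overwrites force recency.** If $\mathcal E_\theta(4)\ge1/2$, the theorem already holds. Otherwise $f_\theta$ has the correct strict sign through length four. Fix a key $a$, and put

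$$\rho=e^{-h},\qquad A_\gamma=e^{M(?a,\gamma)}\big(w_0[?a]+w_1[\gamma]\big).$$

On the input $(a,v_1)\cdots(a,v_m)\,?a$, the logit has the sign of

$$A_\#\rho^m+\sum_{k=1}^mA_{(a,v_k)}\rho^{m-k}.$$

Comparing the value sequences $(+)$ and $(-)$ gives $A_{(a,+)}>A_{(a,-)}$. Comparing $(-,-,+)$ and $(+,+,-)$ then gives $1-\rho-\rho^2>0$. Hence $h>0.48$.

**4. A distant target is lost.** For a key $a'\ne a$, consider the two inputs

$$X^\pm=(a,\pm1)\,(a',+1)^r\,?a.$$

They differ only in the first record, whose attention weight is at most $e^{2\max|M|-hr}$. Therefore

$$|f_\theta(X^+)-f_\theta(X^-)|\le4\|w\|\,e^{2\max|M|-hr}.$$

By (12), (13), and $h>0.48$, the right side is at most one for some $r=O(\log B)=O(\log N)$. The two inputs have opposite answers, so one of them satisfies $yf_\theta\le1/2$. Its error probability is at least $\sigma(-1/2)>1/3$. □
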